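# ON EXISTENCE OF SOLUTIONS IN NONDIFFERENTIABLE SECOND ORDER SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

A strong duality theorem is proved for Wolfe type nondifferentiable second order symmetric dual programs. It assumes no optimal solution, no nonsingular Hessian and no third derivatives. The kernel is of class $C^2$, the η-bonvexity hypotheses of weak duality are imposed on the whole space, and η obeys the usual sign conditions. Over polyhedral cones, the two optimal values agree as soon as one program is feasible. Over arbitrary closed convex cones, the programs have a joint optimal solution if each has a feasible solution satisfying a relative interior condition, which is void for polyhedral data. Minimax mixed integer programs and self duality are treated as applications.

**Key Words:** Second Order Symmetric Duality; η-Bonvexity; Duality Gap; Existence of Solutions; Saddle Point

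## 1. INTRODUCTION

For the symmetric dual quadratic programs of Dorn [8] and Cottle [6], feasibility of both problems is enough to give optimal solutions with equal values. The existence part goes back to Frank and Wolfe [9]. The nonlinear theory has a different form. Dantzig *et al.* [7] assumed that an optimal solution is given and that a Hessian of the kernel $K(x,y)$ is definite there. Chandra and Husain [5] added square roots of quadratic forms to this model. Bazaraa and Goode [3] introduced cone constraints, and also treated strongly convex, strongly concave kernels.

Second order duals were introduced by Mangasarian [14] and Mond [15]. The associated notions of bonvexity and η-bonvexity appear in [4, 15, 16]. Ahmad and Husain [2, Theorem 2] stated strong duality for a nondifferentiable Wolfe type pair under three assumptions beyond those of weak duality: the primal has a local optimal solution, $K_{yy}$ is nonsingular there, and one of the matrices $\partial K_{yy}/\partial y_i$ is definite there. Support functions were considered by Yang *et al.* [19] and Gulati and Gupta [10], and cone constraints by Gulati *et al.* [11]. Multiobjective and mixed models appear in [12] and [1]. As far as we know, the published strong duality theorems in this line all start from a given solution and impose nondegeneracy conditions on it. For the conditions of [2] this is a serious matter, since Proposition 1 below shows that no local optimal solution satisfies them.

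In this paper we remove all three assumptions. For the programs of [2], Theorem 3 shows that the optimal values are equal unless both programs are infeasible. It also gives a joint optimal solution when both are feasible and their quadratic constraints can be met strictly. In the differentiable case, feasibility of both suffices. Thus the existence theorem of quadratic programming extends to η-bonvex kernels. We allow support functions and closed convex cones, with a relative interior condition for nonpolyhedral data. The result is global: we impose bonvexity at every point, whereas [2, Theorem 2] imposes it at feasible points.

The main step is to turn an upper bound for the second order dual into the convexity of $t\mapsto f^*(tq)/t$ for certain conjugate functions $f^*$. This property takes the place of compactness. It is combined with an induction along directions of recession, a device familiar from extensions of the Frank–Wolfe theorem (see [13] and [17, §§21, 27]).

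## 2. NOTATIONS AND PREREQUISITES

Throughout, $K:R^n\times R^m\to R$ is of class $C^2$, with partial gradients $K_x,K_y$ and Hessians $K_{xx},K_{yy}$. We call $K$ *convex-concave* if $K(\cdot,y)$ is convex on $R^n$ for every $y\in R^m$ and $K(x,\cdot)$ is concave on $R^m$ for every $x\in R^n$.

The sets $P\subset R^n$ and $Q\subset R^m$ are closed convex cones, and $P^*=\{\lambda:\lambda^tx\ge0\text{ for all }x\in P\}$. The sets $E\subset R^n$ and $D\subset R^m$ are nonempty, compact and convex, and $s(x|E)=\max_{z\in E}z^tx$. For a convex set $S$, let $S^\circ=S$ if $S$ is polyhedral, and let $S^\circ$ be the relative interior of $S$ otherwise. The conjugate of $f$ is $f^*(q)=\sup_x[q^tx-f(x)]$.

**Definition 1** — A $C^2$ function $f$ is *η-bonvex* on $R^n$ if, for all $x,u,r\in R^n$,
$$f(x)-f(u)\ge\eta(x,u)^t[f'(u)+f''(u)r]-\tfrac12r^tf''(u)r .$$
It is *η-boncave* if $-f$ is η-bonvex.

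An η-bonvex function is convex. Indeed, if $r^tf''(u)r<0$, then large multiples of $r$ violate the inequality.

**Definition 2** — A *Newton pair* of $f$ is a pair $(u,r)$ with $f'(u)+f''(u)r=0$. Its *value* is $f(u)-\frac12r^tf''(u)r$.

We use the following facts from Rockafellar [17].

**(R1)** A finite convex function $f$ on $R^n$ that is affine on a line is affine, with the same slope, on all parallel lines. The directions of these lines, together with $0$, form a subspace. If this subspace is $\{0\}$, then $O=\operatorname{int}\operatorname{dom}f^*$ is nonempty, every $q\in O$ is a subgradient of $f$ at some point, and $f(x)=\sup_{q\in O}[q^tx-f^*(q)]$. (Theorems 8.8, 23.4, 23.5 and Corollaries 12.2.2, 13.4.2.)

**(R2)** Let $S=S_1\times\dots\times S_k$ be a product of convex sets. Let $h$ be finite and concave on the ambient space, and let $A$ be an affine map from that space into a Euclidean space $N$. Suppose $A$ vanishes at a point of $S_1^\circ\times\dots\times S_k^\circ$, and $h\le a$ on $S\cap A^{-1}(0)$. Then $h+d^tA\le a$ on $S$ for some $d\in N$. (Theorem 28.2, with the polyhedral factors written as affine inequalities.)

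**(R3)** Let $f$ be finite and convex on $R^m$, and let $\gamma=\inf_{y\in Q}[f(y)+s(y|D)]$ be finite. Then $\gamma=\inf_{y\in R^m}[f(y)+(w-\mu)^ty]$ for some $w\in D$ and $\mu\in Q^*$. (Theorem 31.1, applied to $f$ and the support function of $D-Q^*$.)

## 3. WOLFE TYPE SECOND ORDER SYMMETRIC DUALITY

We study the following pair.

**Primal (WP):** Minimize
$$F(x,y,p)=K(x,y)+s(x|E)-y^t[K_y(x,y)+K_{yy}(x,y)p]-\tfrac12p^tK_{yy}(x,y)p$$
subject to
$$\mu:=w-K_y(x,y)-K_{yy}(x,y)p\in Q^*,\qquad w\in D,\qquad x\in P.\tag{1}$$

**Dual (WD):** Maximize
$$G(u,v,r)=K(u,v)-s(v|D)-u^t[K_x(u,v)+K_{xx}(u,v)r]-\tfrac12r^tK_{xx}(u,v)r$$
subject to
$$\lambda:=z+K_x(u,v)+K_{xx}(u,v)r\in P^*,\qquad z\in E,\qquad v\in Q.\tag{2}$$

An infeasible primal has value $+\infty$ and an infeasible dual has value $-\infty$. Replacing $K$ by $(y,x)\mapsto-K(x,y)$ and interchanging $(P,E)$ with $(Q,D)$ interchanges the programs and changes the signs of their objectives. We refer to this as *symmetry*.

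Call (WD) *regular* if it has a feasible solution with $v\in Q^\circ$, $z\in E^\circ$ and $\lambda\in(P^*)^\circ$. Regularity of (WP) is defined symmetrically. When $P,Q,E,D$ are polyhedral, regular just means feasible.

*Remark 1.* The programs of [2] are obtained by taking
$$P=R^n_+,\quad Q=R^m_+,\quad E=\{Bz:z^tBz\le1\},\quad D=\{Cw:w^tCw\le1\},$$
with $B,C$ positive semidefinite. In the notation of [2], the dual is regular if it has a feasible solution with $z^tBz<1$, and the primal is regular if it has one with $w^tCw<1$. The case $B=0$, $C=0$ is the pair of Mond [15].

Put
$$L(x,v)=K(x,v)+s(x|E)-s(v|D).$$
Let $\varphi(x)=\sup_{v\in Q}L(x,v)$ for $x\in P$, and $\varphi(x)=+\infty$ for $x\notin P$. We need five lemmas.

**Lemma 1** — *Let $K$ be convex-concave. There are a subspace $N\subset R^n$ and an affine map $b:R^m\to N$ such that*
$$K(x+d,v)=K(x,v)+d^tb(v)\qquad(x\in R^n,\ v\in R^m,\ d\in N),\tag{3}$$
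*and no $K(\cdot,v)$ is affine on a line whose direction lies outside $N$.*

PROOF: Let $N_v$ be the subspace that (R1) associates with $K(\cdot,v)$. For any $v,v'$, concavity gives
$$K(\cdot,v')\le2K(\cdot,v)-K(\cdot,2v-v').$$
The convex function $K(\cdot,2v-v')$ has an affine minorant. Hence, for $d\in N_v$, the convex function $t\mapsto K(td,v')$ has an affine majorant on $R$, and so is affine. Thus $N_v\subset N_{v'}$, and $N=N_v$ is independent of $v$.

By (R1), identity (3) holds with $b(v)$ the orthogonal projection of $K_x(0,v)$ on $N$. For $d\in N$, the function $d^tb(v)=\lim_{t\to\infty}K(td,v)/t$ is concave in $v$. The same holds for $-d$, so $b$ is affine. ∎

**Lemma 2** — *Let $f$ be a convex $C^2$ function on $R^n$, $n\ge1$, that is affine on no line, and let $O=\operatorname{int}\operatorname{dom}f^*$. Then $f$ has a Newton pair. If all its Newton pairs have value at most $0$, then for every $q$ the function $t\mapsto f^*(tq)/t$ is convex on $\{t>0:tq\in O\}$.*

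PROOF: By Sard's theorem, the set $Z$ of critical values of the $C^1$ map $f':R^n\to R^n$ has measure zero. By (R1), $O\setminus Z$ is nonempty, and each $q\in O\setminus Z$ equals $f'(u)$ for some $u$ at which $H=f''(u)$ is nonsingular. Then $(u,-H^{-1}q)$ is a Newton pair.

By the inverse function theorem, $f^*$ is of class $C^2$ near such a $q$, with gradient $u$ and Hessian $H^{-1}$ at $q$. Since $f^*(q)=q^tu-f(u)$, the hypothesis on Newton pairs gives
$$f^*(q)-q^t\nabla f^*(q)+\tfrac12q^t\nabla^2f^*(q)q=-f(u)+\tfrac12q^tH^{-1}q\ge0\qquad(q\in O\setminus Z).\tag{4}$$

By Fubini's theorem, almost every $q\in R^n$ satisfies $tq\notin Z$ for almost every $t>0$. Fix such a $q$, and put $h(t)=f^*(tq)$ on the open interval $\{t>0:tq\in O\}$. By (4), $t^2h''-2th'+2h\ge0$ almost everywhere. Since $h$ is convex, its distributional second derivative is a nonnegative measure, which dominates its pointwise second derivative. Therefore
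$$(h/t)''=t^{-3}(t^2h''-2th'+2h)\ge0$$
in the sense of distributions, and $h/t$ is convex.

Finally, $f^*$ is continuous on the open set $O$. So each three-point convexity inequality extends from almost every $q$ to every $q$. ∎

**Lemma 3** — *Let $U\subset R^n\times R^k$ be an open convex set whose projection on $R^k$ is all of $R^k$. Let $\Phi:U\to R$ be convex, let $\Omega\subset R^k$ be nonempty and convex, and put $U_\Omega=U\cap(R^n\times\Omega)$. Suppose that*

*(i) for $\omega\in\Omega$ and $q\in R^n$, the function $\Phi(tq,\omega)/t$ is convex on $\{t>0:(tq,\omega)\in U\}$;*

*(ii) $\Phi(q,\omega)\ge q^tx_0-c$ on $U_\Omega$, for some $x_0\in R^n$ and $c\in R$.*

*Then there is $x\in R^n$ with $\Phi(q,\omega)\ge q^tx$ on $U_\Omega$.*

PROOF: We use induction on $k\ge0$. By continuity, (i) and (ii) extend to the closure of $\Omega$, so we take $\Omega$ closed.

Suppose first that $\Phi(q,\omega)\ge-j|q|$ on $U_\Omega$ for some $j>0$. Then the convex set
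$$\{(q,\gamma):\gamma\ge\Phi(q,\omega)\text{ for some }\omega\text{ with }(q,\omega)\in U_\Omega\}$$
misses the open convex cone $\{(q,\gamma):\gamma<-j|q|\}$. A hyperplane through the origin separates them. It is not vertical, because the cone contains $(0,-1)$. This gives the required $x$.

Otherwise there are $(q_j,\omega_j)\in U_\Omega$ with
$$\Phi(q_j,\omega_j)<-j|q_j|,\qquad j=1,2,\dots\tag{5}$$
By (ii), $q_j\to0$ and the numbers $\Phi(q_j,\omega_j)$ are bounded. After passing to a subsequence, one of the following cases occurs. For $k=0$ only the first can occur.

*Case 1: $\omega_j\to\omega^*\in\Omega$.* We derive a contradiction. Choose $q^*$ with $(q^*,\omega^*)\in U$. Since $(0,\omega^*)$ lies in the closure of $U$, also $(q^*/2,\omega^*)\in U$. Choose $\varepsilon,\beta>0$ such that, whenever $|q-q^*|\le\varepsilon$ and $|\omega-\omega^*|\le\varepsilon$, both $(q,\omega)$ and $(q/2,\omega)$ lie in $U$ and $|\Phi|\le\beta$ at these two points.

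For such $q,\omega$ with $\omega\in\Omega$, write $\kappa(t)=\Phi(tq,\omega)/t$. If $0<t<\frac12$ and $(tq,\omega)\in U$, then (i) gives
$$\kappa(t)\ge(2-2t)\kappa(\tfrac12)-(1-2t)\kappa(1)\ge-5\beta.\tag{6}$$

Put $t_j=-\Phi(q_j,\omega_j)/(j\varepsilon)$. Then $t_j>0$, $t_j\to0$, and $|q_j|<\varepsilon t_j$ by (5). For large $j$, define $q_j',\omega_j'$ by
$$(t_jq_j',\omega_j')=(1-t_j)(q_j,\omega_j)+t_j(q^*,\omega^*)\in U_\Omega .$$
Then $|q_j'-q^*|\le\varepsilon$ and $\omega_j'\to\omega^*$. By (6) and the convexity of $\Phi$,
$$-5\beta\le\Phi(t_jq_j',\omega_j')/t_j\le-(1-t_j)j\varepsilon+\beta .$$
This is false for large $j$.

*Case 2: $|\omega_j|\to\infty$ and $\omega_j/|\omega_j|\to e$.* Then $e$ is a direction of recession of $\Omega$. The points $(q_j,\omega_j,0)$ lie in the strict epigraph of $\Phi$, which is open and convex. So $(0,e,0)$ is a direction of recession of its closure, and hence of the strict epigraph itself. Thus, for $(q,\omega)\in U$ and $\tau\ge0$, the point $(q,\omega+\tau e)$ lies in $U$, and $\Phi(q,\omega+\tau e)$ is nonincreasing in $\tau$.

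Let $U_1$ and $\Omega_1$ be the orthogonal projections of $U$ and $\Omega$ on $R^n\times e^\perp$ and $e^\perp$. The set $U_1$ is open and convex, and projects onto $e^\perp$. On $U_1$ define
$$\Phi_1(q,\omega)=\lim_{\tau\to\infty}\Phi(q,\omega+\tau e).$$
This is a convex function with values in $[-\infty,\infty)$.

If $\omega\in\Omega_1$, then $\omega+\tau e\in\Omega$ for all large $\tau$. Hence $\Phi_1$ satisfies (ii) with $\Omega_1$. In particular it is finite at some point of the open set $U_1$, and therefore on all of $U_1$. It satisfies (i) as a pointwise limit. The induction hypothesis gives an $x$ for $\Phi_1$. Since $\Phi$ at any point is at least $\Phi_1$ at the projection of that point, the same $x$ serves for $\Phi$. ∎

**Lemma 4** — *Let $\mathcal A$ be a finite dimensional affine space and $N$ a subspace of $R^n$. Let $f:R^n\times\mathcal A\to R$ be concave in its second variable. Suppose each $f(\cdot,\omega)$ is convex, of class $C^2$, constant along $N$, and affine on no line with direction outside $N$. Then:*

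*(a) Each $f(\cdot,\omega)$ has a Newton pair.*

*(b) Let $\Omega\subset\mathcal A$ be nonempty and convex, with $\sup_{\omega\in\Omega}f(x_0,\omega)<\infty$ for some $x_0$. Suppose that for $\omega\in\Omega$ all Newton pairs of $f(\cdot,\omega)$ have value at most $a\in R$. Then some $x$ satisfies $f(x,\omega)\le a$ for all $\omega\in\Omega$.*

PROOF: If $N=R^n$, each $f(\cdot,\omega)$ is constant and both claims are clear. Otherwise restrict $x$ to $N^\perp$. A Newton pair of the restriction is a Newton pair of $f(\cdot,\omega)$ with the same value. So we may assume $N=\{0\}$, and also $\mathcal A=R^k$ and $a=0$. Part (a) is then in Lemma 2.

For (b), let $\Phi(q,\omega)=\sup_x[q^tx-f(x,\omega)]$. This function is jointly convex. By (R1), each section $\operatorname{dom}\Phi(\cdot,\omega)$ has nonempty interior $O_\omega$. By [17, Theorem 6.8], the interior of $\operatorname{dom}\Phi$ is
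$$U=\{(q,\omega):\omega\in R^k,\ q\in O_\omega\}.$$
Condition (i) of Lemma 3 holds by Lemma 2. Condition (ii) holds because $\Phi(q,\omega)\ge q^tx_0-f(x_0,\omega)$. With $x$ from Lemma 3, (R1) gives
$$f(x,\omega)=\sup_{q\in O_\omega}[q^tx-\Phi(q,\omega)]\le0\qquad(\omega\in\Omega).\qquad∎$$

**Lemma 5** — *Let $K$ be convex-concave and $\varphi(x)<\infty$. Then (WP) has a feasible solution $(x,y,w,p)$ such that either $F(x,y,p)<\varphi(x)$, or $F(x,y,p)=\varphi(x)$ and $p=0$.*

PROOF: By (R3) there are $w\in D$ and $\mu\in Q^*$ such that the convex function $f(y)=(w-\mu)^ty-K(x,y)$ has infimum $\gamma=s(x|E)-\varphi(x)$ on $R^m$. If $(y,p)$ is a Newton pair of $f$ with value $\nu$, then $(x,y,w,p)$ satisfies (1) and $F(x,y,p)=s(x|E)-\nu$. A pair with $\nu>\gamma$ gives the first alternative.

Suppose there is no such pair. Being bounded below, $f$ is constant on every line on which it is affine. So Lemma 4(b) applies with $\mathcal A$ a single point, and shows that $f$ has a minimizer $y$. The Newton pair $(y,0)$ gives the second alternative. ∎

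The next theorem is the usual weak duality argument, as in [2, 11]. We record it because we need the middle term of (7).

**Theorem 1** *(Weak duality) — Suppose that*

*(i) $x\mapsto K(x,v)+x^tz$ is $\eta_1$-bonvex on $R^n$ for all $v\in R^m$ and $z\in E$;*

*(ii) $y\mapsto K(x,y)-y^tw$ is $\eta_2$-boncave on $R^m$ for all $x\in R^n$ and $w\in D$;*

*(iii) $\eta_1(x,u)+u\in P$ and $\eta_2(v,y)+y\in Q$ whenever $(x,y,w,p)$ and $(u,v,z,r)$ are feasible.*

*Then $K$ is convex-concave, and every pair of feasible solutions satisfies*
$$G(u,v,r)\le L(x,v)\le F(x,y,p).\tag{7}$$

PROOF: The first claim follows from the observation after Definition 1. By (2) and (iii), $\eta_1(x,u)^t\lambda\ge-u^t\lambda$. Hence (i) gives
$$K(x,v)+x^tz\ge K(u,v)+u^t(z-\lambda)-\tfrac12r^tK_{xx}(u,v)r=G(u,v,r)+s(v|D).$$
Since $x^tz\le s(x|E)$, the left inequality follows. The right one follows by symmetry. ∎

We now describe dual feasibility for a convex-concave $K$. Take $N$ and $b$ from Lemma 1, and let $\Pi$ be the orthogonal projection on $N$. For $\omega=(v,z,\lambda)\in R^m\times R^n\times R^n$, put
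$$\ell(x,\omega)=K(x,v)-s(v|D)+x^t(z-\lambda),\qquad A(\omega)=b(v)+\Pi(z-\lambda).$$
Let $\Sigma=Q\times E\times P^*$ and $\Omega=\Sigma\cap A^{-1}(0)$. Then $\ell$ is concave in $\omega$, and
$$\varphi(x)=\sup_{\omega\in\Sigma}\ell(x,\omega),\qquad \ell(x+d,\omega)=\ell(x,\omega)+d^tA(\omega)\quad(d\in N).\tag{8}$$

A point $(u,v,z,r)$ is feasible for (WD) with slack $\lambda$ exactly when $\omega\in\Sigma$ and $(u,r)$ is a Newton pair of $\ell(\cdot,\omega)$. The value of this pair is $G(u,v,r)$. By (3), $\Pi K_x=b(v)$ and $\Pi K_{xx}=0$, so the existence of a Newton pair forces $A(\omega)=0$. Conversely, if $A(\omega)=0$, Lemma 4(a) with $\mathcal A=A^{-1}(0)$ supplies a Newton pair. Thus
$$\Omega\ \text{ is the set of triples }(v,z,\lambda)\text{ arising from feasible solutions of (WD).}\tag{9}$$

In particular, if $K_{xx}$ is nonsingular at a single point, then $N=\{0\}$, $\Omega=\Sigma$, and (WD) is regular.

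The following inequality runs opposite to weak duality and needs no bonvexity.

**Theorem 2** *(Reverse duality) — Let $K$ be convex-concave, and let (WD) be feasible with $a=\sup(\mathrm{WD})<\infty$. Suppose that, for some $x_0\in P$, $L(x_0,v)$ is bounded above as $(u,v,z,r)$ ranges over the feasible solutions of (WD).*

*(a) If (WD) is regular, then $\varphi(\bar x)\le a$ for some $\bar x\in P$.*

*(b) If $P$ and $Q$ are polyhedral, then $\inf\varphi\le a$.*

*In either case $\inf(\mathrm{WP})\le\sup(\mathrm{WD})$.*

PROOF: For $\omega\in\Omega$, all Newton pairs of $\ell(\cdot,\omega)$ have value at most $a$. Also $\ell(x_0,\omega)\le L(x_0,v)$, which is bounded above on $\Omega$ by (9). Lemma 4(b) gives $x'\in R^n$ with
$$\ell(x',\omega)\le a\qquad(\omega\in\Omega).\tag{10}$$

(a) By regularity, (10) and (R2), there is $d\in N$ with $\ell(x',\omega)+d^tA(\omega)\le a$ on $\Sigma$. By (8), $\bar x=x'+d$ satisfies $\varphi(\bar x)\le a$. In particular $\bar x\in P$.

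(b) For $z\in E$, let $\Sigma_z=Q\times\{z\}\times P^*$, which is a polyhedron. Write
$$\psi(x,z)=\sup_{\omega\in\Sigma_z}\ell(x,\omega)=\varphi_0(x)+z^tx .$$
Here $\varphi_0$ is convex, lower semicontinuous, independent of $z$, and nowhere $-\infty$. Let $S=\{x\in x'+N:\varphi_0(x)<\infty\}$. We claim that
$$\inf_{x\in S}\psi(x,z)\le a\qquad(z\in E).\tag{11}$$

If $\Sigma_z$ meets $\Omega$, then (10) and (R2), applied on $\Sigma_z$, give $d\in N$ with $\psi(x'+d,z)\le a$. This happens for at least one $z$, so $S$ is nonempty.

If $\Sigma_z$ misses $\Omega$, then $A(\Sigma_z)$ is a polyhedron in $N$ not containing $0$. So some $d\in N$ satisfies $d^tA\le-1$ on $\Sigma_z$. By (8), $\psi(x+\tau d,z)\le\psi(x,z)-\tau$ for $x\in S$ and $\tau\ge0$. The infimum in (11) is then $-\infty$, and the claim is proved.

The sets $S$ and $E$ are convex and $E$ is compact. On $S\times E$, the function $\psi$ is finite, convex and lower semicontinuous in $x$, and affine in $z$. Sion's minimax theorem [18] and (11) give
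$$\inf_{x\in S}\varphi(x)=\inf_{x\in S}\max_{z\in E}\psi(x,z)=\sup_{z\in E}\inf_{x\in S}\psi(x,z)\le a .$$

The last assertion follows from Lemma 5, which gives $\inf(\mathrm{WP})\le\inf\varphi$. ∎

We come to the main result.

**Theorem 3** *(Strong duality) — Assume the hypotheses of Theorem 1. More generally, assume only that $K$ is convex-concave and that (7) holds for all pairs of feasible solutions.*

*(a) If $P$ and $Q$ are polyhedral and at least one of the programs is feasible, then $\inf(\mathrm{WP})=\sup(\mathrm{WD})$ in $[-\infty,+\infty]$.*

*(b) If (WP) is feasible and (WD) is regular, then the two values are equal and (WP) has an optimal solution with $p=0$. If (WD) is feasible and (WP) is regular, then the two values are equal and (WD) has an optimal solution with $r=0$.*

*(c) If both programs are regular, there are $\bar x,\bar y,\bar w,\bar z$ such that $(\bar x,\bar y,\bar w,0)$ is optimal for (WP), $(\bar x,\bar y,\bar z,0)$ is optimal for (WD), and*
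$$F(\bar x,\bar y,0)=L(\bar x,\bar y)=G(\bar x,\bar y,0).$$
*Moreover, $(\bar x,\bar y)$ is a saddle point of $L$ on $P\times Q$.*

PROOF: Suppose first that both programs are feasible. By (7), both values are finite and $a=\sup(\mathrm{WD})\le\inf(\mathrm{WP})$. Also by (7), the $x$-component of any primal feasible solution can serve as $x_0$ in Theorem 2. Hence the values are equal if the cones are polyhedral or (WD) is regular.

(a) By symmetry, it remains to show that $\sup(\mathrm{WD})=+\infty$ when (WD) is feasible and (WP) is not. Lemma 1, applied in the second variable, gives a subspace $M\subset R^m$ and an affine map $c:R^n\to M$ with
$$K(x,y+e)=K(x,y)+e^tc(x)\qquad(e\in M).$$
Let $\Pi'$ be the orthogonal projection on $M$. By the symmetric form of (9), infeasibility of (WP) means that
$$0\notin c(P)+\Pi'Q^*-\Pi'D .$$
This set is the sum of a polyhedron and a compact convex set, so it is closed and convex. Hence some $e\in M$ satisfies
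$$e^t(c(x)+\mu-w)\ge1\qquad(x\in P,\ \mu\in Q^*,\ w\in D).$$
Write $e^tc(x)=c_0+g^tx$. It follows that $g\in P^*$, $e\in Q$ and $c_0-s(e|D)\ge1$.

Let $(u,v,z,r)$ be dual feasible and $\tau\ge0$. Replacing $v$ by $v+\tau e$ adds $\tau g$ to $K_x$ and leaves $K_{xx}$ unchanged. So $(u,v+\tau e,z,r)$ is feasible, and
$$G(u,v+\tau e,r)\ge G(u,v,r)+\tau\,[c_0-s(e|D)]\ge G(u,v,r)+\tau .$$
Thus $\sup(\mathrm{WD})=+\infty$.

(b) Let (WP) be feasible and (WD) regular. Theorem 2(a) gives $\bar x$ with $\varphi(\bar x)\le a=\inf(\mathrm{WP})$. The first alternative of Lemma 5 is therefore impossible at $\bar x$. The second gives an optimal solution with $p=0$. The other statement follows by symmetry.

(c) Theorem 2(a) and its symmetric form give $\bar x\in P$ and $\bar y\in Q$ with
$$L(\bar x,v)\le a\le L(x,\bar y)\qquad(x\in P,\ v\in Q).\tag{12}$$
So $(\bar x,\bar y)$ is a saddle point and $L(\bar x,\bar y)=a$. By (R3) there are $\bar z\in E$ and $\lambda\in P^*$ with
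$$\inf_{x\in R^n}[K(x,\bar y)+(\bar z-\lambda)^tx]=K(\bar x,\bar y)+s(\bar x|E).$$
Since $(\bar z-\lambda)^t\bar x\le s(\bar x|E)$, equality holds here and the infimum is attained at $\bar x$. Therefore
$$K_x(\bar x,\bar y)+\bar z=\lambda,\qquad-\bar x^tK_x(\bar x,\bar y)=s(\bar x|E).$$
Thus $(\bar x,\bar y,\bar z,0)$ is dual feasible and $G(\bar x,\bar y,0)=L(\bar x,\bar y)=a$. Symmetry supplies $\bar w$. ∎

*Remark 2.* Consider the programs of [2] under the hypotheses of Theorem 1. If the primal value is finite, then by (a) the dual is feasible and has the same value. If also $K_{yy}$ is nonsingular at some point, optimal or not, then (WP) is regular, and by (b) the dual value is attained with $r=0$.

Suppose further that $\eta_2(v,y)+y\ge0$ for all $v\ge0$ and all $y$. The proof of Theorem 1 then gives $\varphi(x)\le F(x,y,p)$ at every primal feasible solution. So the $x$-component of any optimal solution of (WP) can be used as $\bar x$ in (12), and it extends to a joint solution as in (c).

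We next show that the nondegeneracy conditions of [2, Theorem 2] cannot hold together. No convexity is needed for this.

**Proposition 1** — *Let $K$ be of class $C^3$, and let $(\bar x,\bar y,\bar w,\bar p)$ be a local optimal solution of (WP) with $K_{yy}(\bar x,\bar y)$ nonsingular. Put $T_i=\partial K_{yy}(\bar x,\bar y)/\partial y_i$. Then some $p\ne0$ satisfies $p^tT_ip=0$ for all $i$. In particular, no $T_i$ is definite.*

PROOF: Let $\bar q=K_y(\bar x,\bar y)+K_{yy}(\bar x,\bar y)\bar p$ and $g(y)=K(\bar x,y)-\bar q^ty$. For $y$ near $\bar y$, put $p(y)=-g''(y)^{-1}g'(y)$. Then $p(\bar y)=\bar p$, and $(\bar x,y,\bar w,p(y))$ is feasible with objective value
$$J(y)=s(\bar x|E)+g(y)-\tfrac12g'(y)^tg''(y)^{-1}g'(y).$$
So $J$ has a local minimum at $\bar y$. Differentiation gives
$$\frac{\partial J}{\partial y_i}=\tfrac12\,p(y)^t\,\frac{\partial g''}{\partial y_i}(y)\,p(y).$$
If $\bar p\ne0$, take $p=\bar p$. If $\bar p=0$, then $p(\bar y+h)=-h+o(|h|)$, and hence
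$$J(\bar y+h)-J(\bar y)=\tfrac16\sum_ih_i\,h^tT_ih+o(|h|^3).$$
At a local minimum this cubic form vanishes identically. Third derivatives are symmetric, so every $T_i$ is zero. ∎

In the following examples the cones are nonnegative orthants, and $E$ and $D$ are $\{0\}$ unless stated otherwise.

*Example 1 (scope).* Every convex-concave quadratic kernel satisfies the hypotheses of Theorem 1 with $\eta_1=x-u$ and $\eta_2=v-y$. For a nonquadratic example, let $h(\tau)=\sqrt{1+\tau^2}$ and
$$K(x,y)=h(x_1-x_2)-h(y_1-y_2)+(x_2-1)(y_2-1).$$
Take $\eta_1(x,u)=(x_2,x_2)-u$ and $\eta_2(v,y)=(v_2,v_2)-y$. For a convex function, the right side of the inequality in Definition 1 is largest at $r=\eta$. With $\rho=h(\tau)\ge1$, conditions (i) and (ii) therefore follow from
$$h(\tau)-\tau h'(\tau)+\tfrac12\tau^2h''(\tau)=\frac{3\rho^2-1}{2\rho^3}\le1=\min h .$$
Condition (iii) is clear, and both programs are feasible at $x=y=(1,1)$ with $p=r=0$. So Theorem 3(c) applies, although $K_{xx}$ and $K_{yy}$ are singular everywhere.

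*Example 2 (regularity cannot be omitted in (b)).* Let $K=-x_1+y(1-x_2)$, and let $E$ be the unit disc. Then (WP) minimizes $|x|-x_1$ subject to $x_1\ge0$, $x_2\ge1$. Dual feasibility forces $z=(1,0)$ and $v=0$. Both values are $0$, as (a) requires, but the primal value is not attained.

*Example 3 (bonvexity for $v\in Q$ alone does not give attainment).* Let $K=(x-1)+y(x-1)^2$. With $\eta_1=x-u$ and $\eta_2=v-y$, the hypotheses of Theorem 1 hold, except that (i) holds only for $v\ge0$. The primal value is $0$. Every dual feasible solution has $G\le\min_{x\ge0}K(x,v)<0$. For $v\ge\frac12$, the choice $u=1-1/(2v)$, $r=0$ is feasible with $G=-1/(4v)$. So the dual value $0$ is not attained.

*Example 4 (the first order analogue of (a) fails).* If $p$ and $r$ are fixed at zero, then (7) holds for every convex-concave kernel. Yet for $K(x,y)=e^{-x}$ the resulting primal has value $0$ and the resulting dual is infeasible.

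## 4. MINIMAX MIXED INTEGER PROGRAMMING

We apply Theorem 3 to the mixed integer model of [2, §4]. Let $K$ depend also on variables $x^1\in I_1$ and $y^1\in I_2$, where $I_1,I_2$ are nonempty sets of integer vectors. Write $\mathrm{WP}(x^1,y^1)$ and $\mathrm{WD}(x^1,y^1)$ for the programs of Section 3 in the remaining variables.

**Primal (SP):** $\displaystyle\sup_{x^1\in I_1}\ \inf_{y^1\in I_2}\ \inf\mathrm{WP}(x^1,y^1)$.

**Dual (SD):** $\displaystyle\inf_{y^1\in I_2}\ \sup_{x^1\in I_1}\ \sup\mathrm{WD}(x^1,y^1)$.

The kernel is *additively separable with respect to $x^1$* if it is the sum of a function of $x^1$ alone and a function independent of $x^1$. Separability with respect to $y^1$ is defined likewise.

**Theorem 4** *(Symmetric duality) — Let $P,Q$ be polyhedral, and let $K$ be additively separable with respect to $x^1$ or $y^1$. For each $(x^1,y^1)$, suppose that the hypotheses of Theorem 1 hold and that at least one of the two continuous programs is feasible. If (SP) has a finite value, then (SD) has the same value. If, in addition, (SP) has an optimal solution with integer part $(\bar x^1,\bar y^1)$ and $\mathrm{WP}(\bar x^1,\bar y^1)$ is regular, then (SD) has an optimal solution with the same integer part and $r=0$.*

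PROOF: By Theorem 3(a), the two continuous programs have a common value. By separability it has the form $\theta_1(x^1)+\theta_2(y^1)$, where at least one of the two functions is real valued. Since (SP) has a finite value, both $\sup\theta_1$ and $\inf\theta_2$ are finite. Their sum is the value of both (SP) and (SD).

Under the additional assumption, $\bar x^1$ maximizes $\theta_1$ and $\bar y^1$ minimizes $\theta_2$. The program $\mathrm{WD}(\bar x^1,\bar y^1)$ has a finite value, so it is feasible. Theorem 3(b) gives it an optimal solution with $r=0$. ∎

## 5. SELF DUALITY

Suppose that $n=m$, $P=Q$, $E=D$ and $K(x,y)=-K(y,x)$. By symmetry, $(x,y,w,p)$ is feasible for (WP) exactly when $(y,x,w,p)$ is feasible for (WD), and $G(y,x,p)=-F(x,y,p)$. In [2, Theorem 4] the value zero is obtained from a given optimal solution. Here none is assumed.

**Theorem 5** *(Self duality) — In this situation, assume the hypotheses of Theorem 1. If $P$ is polyhedral and (WP) is feasible, then $\inf(\mathrm{WP})=0$. For any closed convex cone $P$, if (WP) is regular, then it has an optimal solution of the form $(\bar x,\bar x,\bar w,0)$, with value $0$.*

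PROOF: We have $\sup(\mathrm{WD})=-\inf(\mathrm{WP})$, and (WD) is regular whenever (WP) is. In both cases Theorem 3 shows that the two values are equal, so they are zero.

In the regular case, take $\bar x$ from (12). Then $L(x,\bar x)=-L(\bar x,x)\ge0$ for all $x\in P$. So (12) also holds with $\bar y=\bar x$, and the rest of the proof of Theorem 3(c) supplies $\bar w$. ∎

## REFERENCES

1. R. P. Agarwal, I. Ahmad, S. K. Gupta and N. Kailey, *Abstr. Appl. Anal.*, **2011**, Article ID 103597.
2. I. Ahmad and Z. Husain, *Indian J. Pure Appl. Math.*, **35** (2004), 665-76.
3. M. S. Bazaraa and J. J. Goode, *Oper. Res.*, **21** (1973), 1-9.
4. C. R. Bector and S. Chandra, *Opsearch*, **24** (1987), 143-54.
5. S. Chandra and I. Husain, *Bull. Aust. Math. Soc.*, **24** (1981), 295-307.
6. R. W. Cottle, *Quart. Appl. Math.*, **21** (1963), 237-43.
7. G. B. Dantzig, E. Eisenberg and R. W. Cottle, *Pacific J. Math.*, **15** (1965), 809-12.
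8. W. S. Dorn, *J. Oper. Res. Soc. Japan*, **2** (1960), 93-97.
9. M. Frank and P. Wolfe, *Naval Res. Logist. Quart.*, **3** (1956), 95-110.
10. T. R. Gulati and S. K. Gupta, *J. Math. Anal. Appl.*, **310** (2005), 247-53.
11. T. R. Gulati, S. K. Gupta and I. Ahmad, *J. Comput. Appl. Math.*, **220** (2008), 347-54.
12. D. S. Kim, Y. J. Lee and H. J. Lee, *Taiwanese J. Math.*, **12** (2008), 1943-64.
13. Z.-Q. Luo and S. Zhang, *Comput. Optim. Appl.*, **13** (1999), 87-110.
14. O. L. Mangasarian, *J. Math. Anal. Appl.*, **51** (1975), 607-20.
15. B. Mond, *Opsearch*, **11** (1974), 90-99.
16. S. Pandey, *Opsearch*, **28** (1991), 36-43.
17. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
18. M. Sion, *Pacific J. Math.*, **8** (1958), 171-76.
19. X. M. Yang, X. Q. Yang and K. L. Teo, *European J. Oper. Res.*, **144** (2003), 554-59.
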